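\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Arikan}{Ar\i kan}
\newcommand{\Sasoglu}{\c{S}a\c{s}o\u{g}lu}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\bF}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}

\begin{document}
\title{The Speed Limit of Fast Polarization\\ for Binary Linear Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exponent of a binary linear kernel gives the rate of fast polarization when copies of the kernel are wired as a Kronecker power. We find the best exponent over all wirings of the same depth. Channels are binary-input, symmetric and memoryless, permuting wires is free, and a wire enters at most one gate per layer. The answer is a single-letter formula, and it always exceeds the Kronecker exponent. For \Arikan's kernel, $1/2$ is replaced by $\log_2\varphi\approx0.694$, where $\varphi$ is the golden ratio. Every fixed exponent below the limit is attained with $O(N\log N)$ successive cancellation decoding.

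For XOR circuits in this model we determine the depth of good codes up to an additive constant. Depth $\log_\varphi N-O(1)$ is necessary for constant rate and linear distance. Depth $\log_\varphi N+O(1)$ suffices to come within any fixed margin of the Gilbert--Varshamov bound and, under maximum likelihood decoding, of the random coding exponent. With $O((\log\log N)^3)$ more layers, a second construction has exponentially small error at every rate below capacity and is decodable in polynomial time. The constructions are probabilistic.
\end{abstract}

\section{Introduction}
The small error probability of \Arikan's polar codes \cite{Arikan} comes from fast polarization: the reliable synthetic channels improve doubly exponentially in the number of layers of the encoder. This paper asks how much improvement a layer can provide. We first recall what is known for the usual encoder.

Vectors are binary row vectors, $|x|$ is the Hamming weight, $h$ is the binary entropy function, and $\varphi=(1+\sqrt5)/2$. A \emph{channel} $W$ is always binary-input, symmetric, discrete and memoryless. Its capacity is $I(W)$ and its Bhattacharyya parameter is $Z(W)$.

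Let $T$ be an invertible $N\times N$ binary matrix. Draw $U$ uniformly and send $UT$ through $N$ copies of $W$. Let $Z_i(T)$ be the Bhattacharyya parameter of the synthetic channel from $U_i$ to the received word and $U_1,\ldots,U_{i-1}$, and put
\[
f_W(T,z)\triangleq\frac1N\,\bigl|\{i: Z_i(T)\le z\}\bigr| \; .
\]
The partial distance $D_i(T)$ is the least value of $|uT|$ over all $u$ whose first nonzero entry is in position $i$. By \cite[Lemma 13]{KSU},
\begin{equation}
\label{eq:KSU}
Z(W)^{D_i(T)}\le Z_i(T)\le 2^{N-i}\, Z(W)^{D_i(T)} \; .
\end{equation}
A \emph{kernel} is an invertible $\ell\times\ell$ binary matrix $G$ with some partial distance larger than $1$. Equivalently, no column permutation of $G$ is upper triangular. \Arikan's kernel is the XOR gate $F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$.

\begin{lemm}
\label{lemm:known}
Let $G$ be a kernel and $W$ a channel. If
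\[
0<\beta<E(G)\triangleq\frac1\ell\sum_{t=1}^\ell\log_\ell D_t(G) \; ,
\]
then $f_W(G^{\otimes n},2^{-\ell^{\beta n}})\to I(W)$ as $n\to\infty$.
\end{lemm}

\Arikan\ and Telatar \cite{AT} proved this for $F$, where $E(F)=1/2$. The general case is due to Korada, \Sasoglu, and Urbanke \cite[Theorem 14]{KSU}, who also showed that $E(G)$ cannot be improved for Kronecker powers; see also \cite{Sasoglu}. Our starting point is the short proof of Tal \cite{Tal}. It charges the constant factor in (\ref{eq:KSU}) to the exponent, at a price that vanishes as the channel improves. The size of that constant is therefore immaterial. So we may group gates into pieces of any bounded size, and ask only how quickly distances can grow from layer to layer. Nothing in this question favors the Kronecker wiring.

A \emph{$G$-circuit} of width $N$ and depth $d$ acts on $N$ wires in $d$ layers. In each layer, some disjoint ordered $\ell$-tuples of wires are multiplied by $G$, and the remaining wires are idle. Wires may be permuted at no cost, also at the input and at the output. We identify a circuit with the matrix $T$ of the map $u\mapsto uT$ that it computes. Thus $G^{\otimes n}$ is a $G$-circuit of width $\ell^n$ and depth $n$. Define
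\begin{equation}
\label{eq:Estar}
E^*(G)\triangleq\max_{(X,Y)}\ \min\{H(Y|X),\,H(X|Y)\} \; .
\end{equation}
The maximum is over random pairs of a row index $X$ and a column index $Y$ such that $G_{XY}=1$ always. Entropies are to base $\ell$.

\begin{theo}
\label{theo:exponent}
Let $G$ be an $\ell\times\ell$ kernel.
\begin{enumerate}
\item[(a)] Let $0<\beta<E^*(G)$. There are $G$-circuits $T_n$ of width $N=\ell^n$ and depth at most $n$ such that, for every channel $W$,
\[
\lim_{n\to\infty}f_W(T_n,2^{-N^\beta})=I(W) \; .
\]
Successive cancellation decoding for $T_n$ takes $O(N\log N)$ operations, with a constant depending on $G$ and $\beta$.
\item[(b)] Let $\beta>E^*(G)$ and $Z(W)>0$. Every $G$-circuit $T$ of depth at most $n$, of any width, satisfies
\[
f_W(T,2^{-\ell^{\beta n}})\le \ell^{-(\beta-E^*(G))n}\log_2\frac1{Z(W)} \; .
\]
\item[(c)] We have $E^*(G)>E(G)$ for every kernel, and $E^*(F)=\log_2\varphi\approx0.694$.
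\end{enumerate}
\end{theo}

In particular, the error probability $2^{-\sqrt N}$ of polar codes is a consequence of their wiring. The same gates, in no more layers, reach $2^{-N^{0.69}}$ at every rate below capacity. The circuit $T_n$ consists of parallel copies of a shorter polar transform, whose large kernel is assembled from $G$-gates. The constant in the decoding complexity is accordingly very large.

For \Arikan's kernel we can locate the limit to within a bounded number of layers. This case covers all reversible two-bit gates, since each of them is either $F$ or the identity, up to swaps and negations. A circuit \emph{encodes} a linear code of length $N$ and dimension $j$ if $j$ of its inputs carry the message, the other inputs are zero, and $N$ of its outputs carry the codeword. The width may exceed $N$, so work wires are allowed.

\begin{theo}
\label{theo:golden}
\begin{enumerate}
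\item[(a)] If an $F$-circuit of depth $d$ encodes a code of rate $R>0$, then the minimum distance is at most $\varphi^d/R$. On any channel $W$, the average block error probability of any decoder is at least $\frac14Z(W)^{2\varphi^d/R}$.
\item[(b)] For every $0<\epsilon<1$ there is an integer $c$ with the following property. For all large multiples $N$ of $c$, there is an $F$-circuit $T$ of width $N$ and depth at most $\log_\varphi N+c$ such that, for all $1\le j\le(1-\epsilon)N$ and $1\le w\le N$, the span of the last $j$ rows of $T$ has at most
\begin{equation}
\label{eq:spectrum}
\binom Nw\,2^{\,j-N+\epsilon N}
\end{equation}
words of weight $w$. The same holds for the span of the first $j$ rows of the inverse transpose $T^{-\top}$.
\end{enumerate}
\end{theo}

We note three consequences. First, a code of rate $R=j/N$ satisfying (\ref{eq:spectrum}) has relative distance at least $h^{-1}(1-R-\epsilon)$. This is the Gilbert--Varshamov bound, up to $\epsilon$.

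Second, by the bound of Shulman and Feder \cite{SF}, a linear code with at most $\binom Nw2^{-N(1-R')}$ words of each weight $w\ge1$ has maximum likelihood error probability at most $2^{-NE_r(R')}$. Here $E_r$ is the random coding exponent of $W$, and (\ref{eq:spectrum}) allows $R'=R+\epsilon$. Now take $N$ to be the largest multiple of $c$ below $\varphi^{d-c}$ and compare with part (a). For fixed $0<R<I(W)<1$, the infimum of the error probability over all codes of rate at least $R$ encoded by $F$-circuits of depth $d$ is
\[
2^{-\Theta(\varphi^d)} \; .
\]

Third, read each XOR as a CNOT gate. Feed $|0\rangle$ to the first $a$ inputs of $T$ and $|+\rangle$ to the last $a$, where $\epsilon N\le a<N/2$. Both halves of part (b), with $j=N-a$, show that the resulting CSS quantum code has relative distance at least $h^{-1}(a/N-\epsilon)$. Its rate is $1-2a/N$. The rows of $T$ belonging to the data qubits are logical operators, so by Lemma~\ref{lemm:paths} below the depth is optimal among CNOT encoders, up to an additive constant, whenever the rate and relative distance are bounded away from zero.

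We know of no efficient decoder for the codes of Theorem~\ref{theo:golden}. Efficient decoding of other good codes costs only a lower order term in the depth.

\begin{theo}
\label{theo:decoding}
For all large $N$, each of the following is encoded by an $F$-circuit of width $N$ and depth at most $\log_\varphi N+O((\log\log N)^3)$.
\begin{enumerate}
\item[(a)] For any fixed $\epsilon>0$, a code of length $N$ and rate at least $1-\epsilon$, with a decoder that corrects every pattern of $\delta N$ errors. Here $\delta>0$ depends only on $\epsilon$.
\item[(b)] For any fixed channel $W$ and $0<R<I(W)$, a code of length $N$ and rate at least $R$, with a decoder whose error probability on $W$ is $2^{-\Omega(N)}$.
\end{enumerate}
Given the description of the construction, both decoders run in time polynomial in $N$.
\end{theo}

Let us compare with earlier work. Large kernels have exponents close to $1$ \cite{KSU}. Those exponents are measured against the block length, and do not count the XOR layers inside the kernel. Spielman \cite{Spielman} gave efficiently decodable good codes with encoders of depth $O(\log N)$. Brown and Fawzi \cite{BF} reached the quantum Gilbert--Varshamov bound with random Clifford circuits of depth $O(\log^3N)$, and Anand, Gorokhovsky, Hritz, and Sun \cite{AGHS} recently reduced this to $O(\log N)$. Zhang \cite{Zhang} approaches the CSS version of the bound with CNOT circuits of logarithmic depth. These results give the order of magnitude of the depth, and we are not aware of an earlier determination of its leading constant. The circuits of \cite{Spielman} and \cite{Zhang} have linear size, while ours have order $N\log N$ gates.

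The golden ratio is familiar from one-way gossiping, which takes about $\log_\varphi N$ rounds \cite{EM,KCV}. For $G=F$ our converse is essentially the gossiping lower bound. The new difficulty is in attaining it. Gossip must spread $N$ items, and these never cancel. An encoder must spread exponentially many sums, and these do cancel. Following an outer code by randomly interleaved rate-one maps is an idea of serial concatenation; see Pfister and Siegel \cite{PS}. The greedy step of the decoder in Theorem~\ref{theo:decoding} adapts the error reduction of \cite{SS,Spielman}.

The theorems rest on two lemmas. The first gives all the converses.

\begin{lemm}
\label{lemm:paths}
Let $T$ be a $G$-circuit of depth at most $d$. A submatrix of $T$ with at most $N$ rows and at most $N$ columns contains at most $N\ell^{E^*(G)d}$ ones.
\end{lemm}

The second shows that cancellations can be made to cost only a constant factor. Let $\Lambda$ be a $k\times k$ binary matrix, invertible over $\bF$. Suppose that, over the reals, $\Lambda\xi=\rho\xi$ for some $\rho>1$ and some column vector $\xi$ with $\min_i\xi_i=1$.

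A \emph{state} $x=(x_1,\ldots,x_k)$ consists of $k$ \emph{registers} $x_i\in\bF^M$. A \emph{round} draws independent uniform permutations $\pi_1,\ldots,\pi_k$ of the $M$ coordinates, and maps $x$ to the state $x'$ given by
\[
x'_j=\sum_{i=1}^k\Lambda_{ij}\,\pi_i(x_i) \; .
\]
Different rounds are independent, and $xA_t$ denotes the image of $x$ after $t$ rounds. A state is \emph{constant} if each register is all-zero or all-one. Put
\[
\Phi(x)\triangleq\sum_{i=1}^k\xi_i|x_i| \; ,\qquad
\|x\|\triangleq\min_{y\ \mathrm{constant}}\Phi(x+y) \; .
\]
Finally, let $C_0$ be a linear code whose length $b$ divides $M$. Cut each register into blocks of length $b$, and let $\cC$ be the set of states all of whose blocks lie in $C_0$.

\begin{lemm}
\label{lemm:growth}
There are constants $\gamma>0$ and $D_0$, depending only on $(\Lambda,\xi)$, such that the following hold whenever $C_0$ has minimum distance at least $D_0$.
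\begin{enumerate}
\item[(a)] With probability at least $1-D_0^4/M^2$, every $x\in\cC$ with $|x|\le\gamma2^{-b}M$ satisfies
\[
\|xA_t\|\ge\min\left\{\tfrac78\rho^t\,\Phi(x),\ \gamma M\right\} \; ,\quad\mbox{for all $0\le t\le M$} \; .
\]
\item[(b)] Suppose also that $C_0$ is fixed and does not contain the all-one word. There is $\delta>0$ such that, with probability tending to $1$ as $M\to\infty$, every nonzero $x\in\cC$ satisfies
\[
\|xA_t\|\ge\delta M \; ,\quad\mbox{for all $\log_\rho M\le t\le M$} \; .
\]
\end{enumerate}
\end{lemm}

Sections \ref{sec:paths} and \ref{sec:growth} establish these two lemmas. The three theorems are derived from them in Sections \ref{sec:exponent}, \ref{sec:golden}, and \ref{sec:decoding}.

\section{Proof of Lemma~\ref{lemm:paths}}
\label{sec:paths}
By adding idle layers we may assume that the depth is exactly $d$. The case $d=0$ is trivial, so let $d\ge1$. A \emph{path} is a sequence $V_0,\ldots,V_d$, where $V_t$ is a wire after layer $t$, subject to the following rule. If $V_{t-1}$ is idle in layer $t$, then $V_t$ is its continuation. Otherwise $V_{t-1}$ is input number $X_t$ of a gate, $V_t$ is output number $Y_t$ of the same gate, and $G_{X_tY_t}=1$. In the idle case, set $(X_t,Y_t)$ equal to the position of one fixed nonzero entry of $G$.

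The entry $T_{ij}$ is the parity of the number of paths from input $i$ to output $j$. Hence the number of ones in the submatrix is at most the number $P$ of paths from its rows to its columns. Assume $P\ge1$, and draw one of these paths uniformly.

The wire $V_{t-1}$ determines $X_t$, and the pair $(V_{t-1},Y_t)$ determines $V_t$. Therefore
\[
\log_\ell P=H(V_0,\ldots,V_d)\le H(V_0)+\sum_{t=1}^dH(V_t|V_{t-1})\le\log_\ell N+\sum_{t=1}^dH(Y_t|X_t) \; .
\]
Reading the path backwards gives the same bound with $H(X_t|Y_t)$ in place of $H(Y_t|X_t)$.

Let $\tau$ be uniform on $\{1,\ldots,d\}$ and independent of the path, and put $(X,Y)=(X_\tau,Y_\tau)$. This pair is admissible in (\ref{eq:Estar}). Moreover,
\[
\sum_{t=1}^dH(Y_t|X_t)=d\,H(Y|X,\tau)\le d\,H(Y|X) \; ,
\]
and likewise in the other direction. Taking the better of the two bounds gives $\log_\ell P\le\log_\ell N+d\,E^*(G)$.

\section{Proof of Lemma~\ref{lemm:growth}}
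\label{sec:growth}
We may assume $C_0\ne\{0\}$. Set
\[
\Xi=\max_i\xi_i \; ,\quad
\kappa=\frac{1-\rho^{-1/4}}{32\,\Xi} \; ,\quad
\gamma_0=\Bigl(\frac\kappa e\Bigr)^4 \; ,\quad
\gamma=\frac{\gamma_0}{k\,\Xi} \; ,\quad
D_0=\Bigl\lceil\frac{24}\kappa\Bigr\rceil \; .
\]

View a state as a $k\times M$ array. A round $y\mapsto y'$ permutes each row and then applies $\Lambda$ to each column. It is a linear bijection, and it permutes the constant states. A single one in register $i$ is mapped to a state with $\Phi$-value $\sum_j\Lambda_{ij}\xi_j=\rho\xi_i$. Thus, for every choice of the permutations,
\begin{equation}
\label{eq:upper}
\Phi(y')\le\rho\,\Phi(y) \; .
\end{equation}
Since $\Lambda$ maps nonzero columns to nonzero columns, $|y|\le k|y'|$. Applying this to $y$ plus each constant state gives
\begin{equation}
\label{eq:lower}
\|y'\|\ge\frac{\|y\|}{k\,\Xi} \; .
\end{equation}

We first study one random round. Fix $v\ge1$ and a state $y$ such that $s=\|y\|$ lies in $[v,\gamma_0M]$. Adding a constant state changes neither $\|y\|$ nor $\|y'\|$, so assume $\Phi(y)=s$. Then $y$ has at most $s$ ones. Every register of $y'$ has weight at most $s\le M/2$, and so $\|y'\|=\Phi(y')$.

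Reveal the images of the ones of $y$ under the permutations, one at a time. A \emph{collision} occurs when a one lands in a column that is already occupied. If $a$ ones of its own register have been placed, this has conditional probability at most $(s-a)/(M-a)\le s/M$. Let $J$ be the number of collisions. At most $2J$ ones share their column with another one, and the rest are mapped without cancellation. Hence
\[
\|y'\|\ge\rho\,(s-2\,\Xi J) \; .
\]

Let $j=\kappa s\,(\sqrt{v/s}+\sqrt{s/M})$. By the choice of $\gamma_0$,
\[
\frac{es^2}{jM}\le\frac e\kappa\sqrt{\frac sM}\le\Bigl(\frac sM\Bigr)^{1/4}<1 \; .
\]
A union bound over sets of $\lceil j\rceil$ ones now gives
\[
\prob[J\ge j]\le\Bigl(\frac{es^2}{jM}\Bigr)^{j}
\le\Bigl(\frac sM\Bigr)^{\kappa\sqrt{vs}/4}
\le\Bigl(\frac vM\Bigr)^{\kappa v/4}
\le\Bigl(\frac vM\Bigr)^{6v/D_0} \; .
\]
The third inequality holds because $\sqrt s\,\ln(M/s)$ increases on $(0,M/e^2]$. So, except with probability $(v/M)^{6v/D_0}$,
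\begin{equation}
\label{eq:step}
\|y'\|\ge(1-\theta(s))\,\rho\,s \; ,\quad\mbox{where}\quad
\theta(s)\triangleq2\,\Xi\,\kappa\left(\sqrt{\frac vs}+\sqrt{\frac sM}\right) \; .
\end{equation}
As in \cite{Tal}, the imperfection of a step has become a small loss $\theta$ in the growth factor. Here $\theta$ is chosen so that its sum along any geometrically increasing sequence is bounded. This is what makes the total loss a constant.

Next we count the words of $\cC$ of weight $v$, where $D_0\le v\le\gamma2^{-b}M$. Such a word has at most $v/D_0$ nonzero blocks, out of $kM/b$. Recall that $\sum_{i\le a}\binom ni\le(en/a)^a$ for $0<a\le n$. Since $D_0\le b$ and $ek2^b\le M/v$, the number of these words is at most
\[
\left(\frac{ekMD_0}{bv}\,2^b\right)^{v/D_0}\le\Bigl(\frac Mv\Bigr)^{2v/D_0} \; .
\]
Call the rounds \emph{bad} if, for some such $v$, some $x\in\cC$ of weight $v$, and some $0\le t<M$, the state $y=xA_t$ has $\|y\|\in[v,\gamma_0M]$ and round $t+1$ violates (\ref{eq:step}). Round $t+1$ is independent of $xA_t$. The probability that the rounds are bad is thus at most
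\[
M\sum_{D_0\le v\le M/e}\Bigl(\frac vM\Bigr)^{4v/D_0}\le M^2\Bigl(\frac{D_0}M\Bigr)^4=\frac{D_0^4}{M^2} \; ,
\]
because the summand decreases with $v$.

Suppose the rounds are not bad. Fix a nonzero $x\in\cC$ of weight $v\le\gamma2^{-b}M$, and write $s_t=\|xA_t\|$. Then $s_0=\Phi(x)\ge v$. On $[v,\gamma_0M]$ we have $\theta(s)\le4\,\Xi\,\kappa\le1-\rho^{-1/2}$. Consequently,
\begin{equation}
\label{eq:geometric}
s_{t+1}\ge\sqrt\rho\;s_t \; ,\quad\mbox{whenever $t<M$ and $v\le s_t\le\gamma_0M$} \; .
\end{equation}
Let $t\le M$ be such that $s_0,\ldots,s_{t-1}$ are all at most $\gamma_0M$. By (\ref{eq:geometric}), each of the sums $\sum_{i<t}\sqrt{v/s_i}$ and $\sum_{i<t}\sqrt{s_i/M}$ is at most $1/(1-\rho^{-1/4})$. Hence $\sum_{i<t}\theta(s_i)\le1/8$, and (\ref{eq:step}) gives $s_t\ge\frac78\rho^ts_0$.

Once the sequence has exceeded $\gamma_0M$, it stays at or above $\gamma M$ up to time $M$. Indeed, if $s_t>\gamma_0M$ then $s_{t+1}\ge\gamma M$ by (\ref{eq:lower}). If $\gamma M\le s_t\le\gamma_0M$ then $s_{t+1}\ge s_t$ by (\ref{eq:geometric}). This proves (a).

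We turn to (b). For $\delta\le\gamma$, part (a) handles the words of weight at most $\gamma2^{-b}M$. Call the other words of $\cC$ \emph{heavy}. A heavy word has a register of weight at least $p_0M$, where $p_0=\gamma2^{-b}/k$.

Let $p\ge p_0$ be such that $pM$ is an integer. A vector of $M$ i.i.d.\ Bernoulli$(p)$ bits has weight exactly $pM$ with probability at least $1/(M+1)$. It has no all-one block with probability $(1-p^b)^{M/b}$. So a uniform vector of weight $pM$ has all its blocks in $C_0$ with probability at most
\begin{equation}
\label{eq:heavy}
(M+1)\,e^{-p_0^bM/b} \; .
\end{equation}
Fix a state $y$ and a time $t\ge1$, and condition on all rounds but the first. The registers of $yA_t^{-1}$ then have fixed weights, and each is uniform among the vectors of its weight. Thus (\ref{eq:heavy}) bounds the probability that $yA_t^{-1}$ is a heavy word.

There are at most $2^{k+kh(\delta)M}$ states $y$ with $\|y\|<\delta M$. Choose $0<\delta\le\gamma$ so that $kh(\delta)<p_0^b/b$. A union bound over these $y$ and over $1\le t\le M$ then tends to $0$, which proves (b).

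\section{Proof of Theorem~\ref{theo:exponent}}
\label{sec:exponent}
We begin with (b). Let $w_i$ be the weight of row $i$ of $T$. Since $D_i(T)\le w_i$, (\ref{eq:KSU}) shows that $Z_i(T)\le2^{-\ell^{\beta n}}$ is possible only if $w_i\log_2(1/Z(W))\ge\ell^{\beta n}$. By Lemma~\ref{lemm:paths}, the average of the $w_i$ is at most $\ell^{E^*(G)n}$. Markov's inequality gives (b).

For (c), let $\bar w$ be the average row weight of $G$, and take $(X,Y)$ uniform over the ones of $G$. Then $H(X,Y)=1+\log_\ell\bar w$, while $H(X)$ and $H(Y)$ are at most $1$. So $E^*(G)\ge\log_\ell\bar w$. The vectors $uG$ with $u_1=0$ form a hyperplane, which misses some unit vector, and hence $D_1(G)=1$. The partial distances of a kernel are therefore not all equal. Their geometric mean is strictly less than their arithmetic mean, which is at most $\bar w$. This shows $E(G)<E^*(G)$.

For $F$, give the entries $(1,1)$ and $(2,2)$ probabilities $a$ and $a'$. The minimum in (\ref{eq:Estar}) is a concave function of $(a,a')$, symmetric in its two arguments, so we may take $a=a'$. With $q=a/(1-a)$, both conditional entropies equal $h(q)/(1+q)$. Since $\varphi^{-2}+\varphi^{-1}=1$, Gibbs' inequality gives
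\[
h(q)\le q\log_2\varphi^2+(1-q)\log_2\varphi=(1+q)\log_2\varphi \; ,
\]
with equality at $q=\varphi^{-2}$. Thus $E^*(F)=\log_2\varphi$.

It remains to prove (a). Fix $\beta<\beta_1<\beta_2<E^*(G)\le1$, and $\epsilon>0$ with $(1-\epsilon)\beta_1>\beta$. We build the matrix $\Lambda$ and the code $C_0$ of Lemma~\ref{lemm:growth} out of $G$-gates, and then use the resulting circuit as a kernel.

\emph{The matrix $\Lambda$.} By continuity, some rational distribution $\nu$ on the ones of $G$ has both conditional entropies larger than $\beta_2$. Let $r$ be a large multiple of its denominators, and put $k=\ell^r$ and $B=G^{\otimes r}$. Rows and columns of $B$ are indexed by $\{1,\ldots,\ell\}^r$. Let $S$ be the set of rows whose type is the first marginal of $\nu$, and $S'$ the set of columns whose type is the second marginal.

An entry of $B$ whose row and column have joint type $\nu$ equals $1$. By the standard count of conditional types \cite[Lemma 2.5]{CK}, each row of the submatrix $B[S,S']$ has at least $(r+1)^{-\ell^2}\ell^{rH(Y|X)}$ ones, and each column has at least $(r+1)^{-\ell^2}\ell^{rH(X|Y)}$ ones. Take $r$ so large that both numbers are at least $\ell^{\beta_2r}+2$. Shrink the larger of $S$ and $S'$ until the two have equal size. Now $B[S,S']$ is square, and either all its row sums or all its column sums are at least $\ell^{\beta_2r}+2$.

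We connect the outputs $S'$ to the inputs $S$, while keeping the whole matrix irreducible. Since $\det B\ne0$, we may renumber the columns so that all diagonal entries of $B$ are $1$. Regard $S$ and $S'$ as subsets of $\{1,\ldots,k\}$. Write $S'\setminus S=\{a_1,\ldots,a_q\}$ and $S\setminus S'=\{b_1,\ldots,b_q\}$. Arrange all $k$ indices on a cycle in the order
\[
a_1,\ \mbox{the elements of $S\cap S'$},\ b_1,\ a_2,\ b_2,\ \ldots,\ a_q,\ b_q,\ \mbox{all other indices} \; ,
\]
omitting the $a_i$ and $b_i$ if $q=0$. The successor map $\sigma$ of this cycle sends all but at most one element of $S'$ into $S$. Define
\[
\Lambda_{i,\sigma(j)}=B_{ij} \; .
\]

Since $\Lambda_{i,\sigma(i)}=1$ for all $i$, the matrix $\Lambda$ is irreducible. Its principal submatrix on $S\cap\sigma(S')$ is obtained from $B[S,S']$ by deleting at most one row and one column and reordering. The spectral radius of a nonnegative matrix is at least that of any principal submatrix. It is also at least the smallest row sum, and at least the smallest column sum \cite[Chapter 8]{HJ}. Hence $\Lambda$ has spectral radius
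\[
\rho>\ell^{\beta_2r} \; .
\]
The Perron--Frobenius theorem supplies a positive $\xi$ with $\Lambda\xi=\rho\xi$, which we scale so that $\min_i\xi_i=1$. Being a column permutation of $G^{\otimes r}$, the matrix $\Lambda$ is invertible over $\bF$, and a round is a $G$-circuit of depth $r$. Let $D_0$ be the constant of Lemma~\ref{lemm:growth}.

\emph{The code $C_0$.} We use the known fact \cite{LY} that $D_{(i,j)}(G_1\otimes G_2)\ge D_i(G_1)D_j(G_2)$. To see it, write the input as an array $U$ whose lexicographically first nonzero entry is $(i,j)$. At least $D_j(G_2)$ columns of $UG_2$ have their first nonzero entry in row $i$. Each of them gives a column of $G_1^\top UG_2$ of weight at least $D_i(G_1)$.

Some partial distance of $G$ is at least $2$. So, as $n_0\to\infty$, the fraction of rows of $G^{\otimes n_0}$ with partial distance below $D_0$ tends to $0$. Discard those rows. The others span a code of minimum distance at least $D_0$. If this code contains the all-one word, discard also one row that appears in its unique expansion. For large $n_0$, the remaining rows span a code $C_0$ of length $b=\ell^{n_0}$ and rate at least $1-\epsilon$ to which Lemma~\ref{lemm:growth}(b) applies.

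\emph{The new kernel.} Let $M$ be a large multiple of $b$, and put $L=kM$. Apply $G^{\otimes n_0}$ to every block of a state. Follow this by $\lceil\log_\rho M\rceil$ rounds for which the conclusion of Lemma~\ref{lemm:growth}(b) holds. Number the inputs so that those of discarded rows come first, and call the resulting $L\times L$ matrix $\hat G$. For large $M$, it is a $G$-circuit of depth at most
\[
n_0+r+\frac{\log_\ell M}{\beta_2}\le d\triangleq\left\lceil\frac{\log_\ell L}{\beta_1}\right\rceil \; .
\]
Its last $\dim\cC\ge(1-\epsilon)L$ rows span the image of $\cC$, which has minimum distance at least $\delta M/\Xi$. Their partial distances are at least as large. Therefore, for large $M$,
\[
E(\hat G)\log_\ell L\ge(1-\epsilon)\log_\ell\frac{\delta M}\Xi>\beta d \; .
\]
Fix such an $M$, and then $\beta'<E(\hat G)$ with $L^{\beta'}>\ell^{\beta d}$.

Given $n$, let $m=\lfloor n/d\rfloor$. Let $T_n$ consist of $\lfloor\ell^n/L^m\rfloor$ parallel copies of $\hat G^{\otimes m}$, with the leftover wires idle. Its depth is at most $md\le n$. There are fewer than $L^m\le\ell^{\beta_1n}=o(N)$ idle wires. For large $n$ we have $L^{\beta'm}\ge N^\beta$, so Lemma~\ref{lemm:known}, applied to $\hat G$, gives
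\[
\liminf_{n\to\infty}f_W(T_n,2^{-N^\beta})\ge I(W) \; .
\]
On the other hand, the capacities of the synthetic channels average to $I(W)$, and the $i$th is at least $1-Z_i(T_n)$. Thus $f_W(T_n,z)\le I(W)/(1-z)$, and the limit equals $I(W)$. Since $\hat G$ is fixed, the usual successive cancellation recursion takes $O(N\log N)$ operations. This completes the proof.

Because each copy is a Kronecker power of $\hat G$, the almost sure form of fast polarization \cite[Lemma 2]{Tal} applies too. Let $Z_m$ be the Bhattacharyya process of $\hat G$ along a random branch, so that step $m$ uses at most $md$ layers. Then
\[
\lim_{m_0\to\infty}\prob\bigl[\mbox{$Z_m\le2^{-\ell^{\beta md}}$ for all $m\ge m_0$}\bigr]=I(W) \; .
\]

\section{Proof of Theorem~\ref{theo:golden}}
\label{sec:golden}
For (a), let the code have length $N$. Its generator matrix is an $RN\times N$ submatrix of the circuit. By Lemma~\ref{lemm:paths} and Theorem~\ref{theo:exponent}(c), it has at most $N\varphi^d$ ones. So some row has weight $w\le\varphi^d/R$, which bounds the minimum distance. Now reveal to the decoder all message bits except the one belonging to this row. That bit sees a channel with Bhattacharyya parameter $z=Z(W)^w$. Its error probability is at least $\frac12(1-\sqrt{1-z^2})\ge z^2/4$ \cite[Section III]{KSU}. This proves (a).

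For (b), take
\begin{equation}
\label{eq:feistel}
\Lambda=\begin{bmatrix}0&1\\1&1\end{bmatrix} \; ,\qquad
\xi=\begin{bmatrix}1\\ \varphi\end{bmatrix} \; ,\qquad \rho=\varphi \; .
\end{equation}
A round is the Feistel-type step $(x_1,x_2)\mapsto(\pi_2(x_2),\,\pi_1(x_1)+\pi_2(x_2))$, and it is a single layer of $F$-gates.

We first choose the block transform. Let $b'=\lceil(1-\epsilon)b\rceil$, and let $B$ be a uniformly random invertible $b\times b$ matrix. A given nonzero vector lies in the span of the last $b'$ rows of $B$ with probability at most $2^{1-\epsilon b}$. The same is true of the first $b'$ rows of $B^{-\top}$. Only polynomially many vectors have weight below $D_0$. So for large $b$ we can fix $B$ such that both spans have minimum distance at least $D_0$ and miss the all-one word. Let $C_0$ be the first span. By Gaussian elimination, $B$ is an $F$-circuit whose depth depends only on $\epsilon$.

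Let $N=2M$, with $M$ a multiple of $b$. The circuit $T$ applies $B$ to each block, followed by $t^*$ random rounds, where $t^*$ is chosen below. We number the inputs by listing the first input of every block, then the second input of every block, and so on. For $j\le(1-\epsilon)N$, the last $j$ rows of $T$ then span $\cC_jA_{t^*}$, where $\cC_j$ is a nonrandom $j$-dimensional subspace of $\cC$.

Let $\delta$ be the constant in Lemma~\ref{lemm:growth}(b), and $\mathcal E$ the event described there. Call a state $x$ \emph{dense} if $\|x\|\ge\delta M$. On $\mathcal E$, all nonzero words of $\cC$ are dense from time $t_0=\lceil\log_\varphi M\rceil$ to time $M$. We show that a bounded number of further rounds makes them nearly uniform.

The \emph{signed bias} of a register is $1-2|x_i|/M$, and its \emph{bias} is the absolute value of this number. Fix $0<\eta<1$ with $h((1-\eta)/2)>1-\epsilon/2$. Call a state \emph{balanced} if both biases are at most $\eta$.

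Start from a dense state, and let $(a_{t-1},a_t)$ be its two biases after $t$ more rounds. Density means $(1-a_{-1})+\varphi(1-a_0)\ge2\delta$, which implies $a_{-1}a_0\le1-\delta/2$. The signed bias of $\pi_1(x_1)+\pi_2(x_2)$ has mean equal to the product of the signed biases of $x_1$ and $x_2$. Its deviation from the mean is $4/M$ times the deviation of the overlap of the two supports, and this overlap is hypergeometric. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, for any $\zeta>0$,
\begin{equation}
\label{eq:bias}
a_{t+1}\le a_ta_{t-1}+\zeta
\end{equation}
except with conditional probability $2e^{-\zeta^2M/8}$.

As long as (\ref{eq:bias}) holds, $a_t\le\bar a_t$, where
\[
\bar a_0=1 \; ,\qquad \bar a_1=1-\delta/2+\zeta \; ,\qquad \bar a_{t+1}=\bar a_t\bar a_{t-1}+\zeta \; .
\]
For $\zeta=0$, the $\bar a_t$ are powers of $1-\delta/2$ with Fibonacci exponents, and they tend to $0$. Each $\bar a_t$ is continuous in $\zeta$. Hence there are $q$ and $\zeta>0$, depending only on $\delta$ and $\eta$, with $\bar a_{q-1},\bar a_q\le\eta$. We conclude that a dense state is balanced $q$ rounds later, except with probability $2qe^{-\zeta^2M/8}$.

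Put $g=\lceil16/\zeta^2\rceil$, $t_i=t_0+iq$, and $t^*=t_g+1$. Fix a nonzero $x\in\cC$ and a state $y$. Since the rounds are independent, the probability that $xA_{t_0},\ldots,xA_{t_{g-1}}$ are all dense while none of $xA_{t_1},\ldots,xA_{t_g}$ is balanced is at most
\[
\bigl(2qe^{-\zeta^2M/8}\bigr)^g\le(2q)^ge^{-2M} \; .
\]

Next, fix $1\le i\le g$, and consider the event that $xA_{t_i}$ is balanced and $xA_{t^*}=y$. Condition on all rounds except round $t_i+1$. The permutations of that round must then carry a given balanced state, with register weights $w_1$ and $w_2$, to a given state. This has probability at most
\[
\binom M{w_1}^{-1}\binom M{w_2}^{-1}\le(M+1)^2\,2^{-Nh((1-\eta)/2)} \; .
\]
Adding these $g+1$ bounds, we find that for large $N$,
\[
\prob[\mbox{$\mathcal E$ and $xA_{t^*}=y$}]\le2^{-N+\epsilon N/2} \; .
\]

Sum this over the nonzero $x\in\cC_j$ and over the $y$ of weight $w$. By Markov's inequality, the probability that $\mathcal E$ holds and (\ref{eq:spectrum}) is exceeded for some pair $(j,w)$ is at most $N^22^{-\epsilon N/2}$. Since $\prob[\mathcal E]\to1$, the claim about $T$ holds with probability tending to $1$.

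The matrix $T^{-\top}$ is computed by the same network, with $B^{-\top}$ in place of $B$, and with $\Lambda^{-\top}=\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ in place of $\Lambda$. The latter change only exchanges the names of the two registers. So the argument above, with $C_0$ the span of the first $b'$ rows of $B^{-\top}$, shows that the claim about $T^{-\top}$ also holds with probability tending to $1$. Some choice of the permutations satisfies both claims.

The depth of $T$ exceeds $\log_\varphi N$ by at most a constant depending on $\epsilon$. Any multiple $c$ of $2b$ larger than this constant has the required property.

\section{Proof of Theorem~\ref{theo:decoding}}
\label{sec:decoding}
We keep the choice (\ref{eq:feistel}), so that $\gamma$ and $D_0$ are absolute constants. The encoder is a chain of stages. A stage encodes its input into a word $x\in\cC$, using a systematic encoder for $C_0$ on each block, and then applies $\Delta\le M$ rounds. We fix rounds for which the conclusion of Lemma~\ref{lemm:growth}(a) holds, and write $A=A_\Delta$.

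\emph{Decoding one stage.} Suppose we are given $y=xA+z$, where
\begin{equation}
\label{eq:few}
|z|\le\frac\gamma{10}\,4^{-b-\Delta}M \; .
\end{equation}
We claim that in time polynomial in $M$ and $2^b$ we can find $\hat x\in\cC$ with
\begin{equation}
\label{eq:reduce}
|\hat x+x|\le\varphi^{4-\Delta}|z| \; .
\end{equation}

To initialize $\hat x$, compute $yA^{-1}$ and re-encode its systematic positions. Then repeat the following move for as long as it is possible: add to $\hat x$ a word of $\cC$, supported in a single block, that strictly decreases $\Phi(y+\hat xA)$. The function $\Phi$ takes at most $(M+1)^2$ values, and there are at most $2^{b+1}M$ candidate moves. The running time is thus as claimed.

If $z=0$, the algorithm returns $x$ at once, so assume $z\ne0$. Write
\[
u=\hat x+x \; ,\qquad r=y+\hat xA=uA+z \; ,\qquad Q=2b\,2^\Delta|z| \; .
\]
An inverse round at most doubles the Hamming weight, and re-encoding multiplies the number of errors by at most $b$. Hence initially $\Phi(u)\le Q$. By (\ref{eq:upper}), $\Phi(r)\le\varphi^\Delta Q+\Phi(z)$ initially, and therefore throughout.

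By (\ref{eq:few}), $5Q\le\gamma2^{-b}\varphi^{-\Delta}M$. So Lemma~\ref{lemm:growth}(a) gives
\begin{equation}
\label{eq:expand}
\Phi(uA)\ge\tfrac78\varphi^\Delta\Phi(u) \; ,\quad\mbox{whenever $u\in\cC$ and $\Phi(u)\le5Q$} \; .
\end{equation}
It follows that $\Phi(u)\le4Q$ at all times. Indeed, a move changes $\Phi(u)$ by at most $2b\le Q$. So if the bound held before the move, (\ref{eq:expand}) applies after it. Since $\Phi(z)\le Q$, we then have
\[
\tfrac78\varphi^\Delta\Phi(u)\le\Phi(r)+\Phi(z)\le3\varphi^\Delta Q \; ,
\]
which restores the bound.

Consider the moment at which the algorithm stops. Write $u=\sum_au_a$, where $u_a\in\cC$ is the part of $u$ in block $a$. Identify states with their supports. By (\ref{eq:upper}),
\[
\Sigma\triangleq\sum_a\Phi(u_aA)\le\varphi^\Delta\Phi(u) \; .
\]
Let $V$ be the set of positions that belong to exactly one of the sets $u_aA$. Every other position of $uA$ belongs to at least two of them, so $\Phi(uA)\le\Phi(V)+(\Sigma-\Phi(V))/2$. Together with (\ref{eq:expand}), this gives $\Phi(V)\ge\frac34\varphi^\Delta\Phi(u)$.

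Adding $u_a$ is not an improving move, and so $\Phi(u_aA\cap r)\le\Phi(u_aA)/2$. Also, $V\setminus z\subseteq r$. Therefore
\[
\tfrac34\varphi^\Delta\Phi(u)-\Phi(z)\le\Phi(V\cap r)\le\frac\Sigma2\le\tfrac12\varphi^\Delta\Phi(u) \; .
\]
Thus $|u|\le\Phi(u)\le4\varphi^{-\Delta}\Phi(z)\le4\varphi^{1-\Delta}|z|$. Since $4<\varphi^3$, (\ref{eq:reduce}) follows.

\emph{Chaining the stages.} By (\ref{eq:few}), the fewer errors remain, the longer the next stage may be. We let the error density be raised to the power $5/4$ at each stage. As in \cite{Tal}, the prefactors are absorbed once the density is small, even though here they grow from stage to stage.

Assume $\epsilon\le1/2$. Since $\varphi>\sqrt2$, we can choose $i_0\ge2$ such that
\begin{equation}
\label{eq:izero}
\sum_{i\ge i_0}\frac{2D_0\log_2i}{i^2}\le\frac\epsilon2
\qquad\mbox{and}\qquad
\Bigl(\frac\varphi{\sqrt2}\Bigr)^{(5/4)^i}\ge\frac{40}\gamma\,4^{i^2+5}\quad\mbox{for all $i\ge i_0$} \; .
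\end{equation}
Put $\lambda_i=\min\{(5/4)^i,\,1+\log_\varphi N\}$. Let $i_1$ be the least index with $\lambda_{i_1}=1+\log_\varphi N$. Then $i_1=O(\log\log N)$, and $i_1>i_0$ for large $N$.

For $i_0\le i<i_1$, stage $i$ maps $N_{i+1}$ bits to $N_i$ bits, where $N_{i_0}=N$. Its parameters are
\[
b_i=i^2 \; ,\qquad M_i=b_i\left\lfloor\frac{N_i}{2b_i}\right\rfloor \; ,\qquad
\Delta_i=\lceil\lambda_{i+1}-\lambda_i\rceil+4\le\frac{\lambda_i}4+5 \; .
\]
Its block code has length $b_i$, minimum distance at least $D_0$, and at most $D_0\log_2b_i$ check bits. Such a code exists by the Varshamov bound. We let $N_{i+1}$ be the dimension of the corresponding $\cC$, and pad the $2M_i$ output bits with zeros to length $N_i$. The encoder applies stage $i_1-1$ first and stage $i_0$ last.

We have $N_i-N_{i+1}\le2i^2+2ND_0(\log_2i)/i^2$. By (\ref{eq:izero}), the rate $N_{i_1}/N$ is at least $1-\epsilon$ for large $N$. In particular, $M_i\ge N_{i+1}/2\ge N/4$. So $\Delta_i\le M_i$, and Lemma~\ref{lemm:growth}(a) provides suitable rounds for every stage.

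Each stage takes its check bits and padding from zero wires not used before, so the width is $N$. A systematic encoder of length $b$ needs at most $b$ layers: information position $a$ is added to check position $a'$, when required, in layer $a+a'\bmod b$. The total depth is at most
\[
\sum_{i=i_0}^{i_1-1}\bigl(i^2+\lambda_{i+1}-\lambda_i+5\bigr)\le\log_\varphi N+O((\log\log N)^3) \; .
\]

Set $\delta=\varphi^{-(5/4)^{i_0}}$, and suppose that the received word has at most $\delta N$ errors. Decode the stages in the order $i_0,i_0+1,\ldots$. Assume inductively that the output of stage $i$ is known up to $\varphi^{-\lambda_i}N$ errors. By (\ref{eq:izero}),
\[
\varphi^{-\lambda_i}N\le\frac\gamma{40}\,4^{-i^2-\lambda_i/4-5}N\le\frac\gamma{10}\,4^{-b_i-\Delta_i}M_i \; ,
\]
so (\ref{eq:few}) holds. By (\ref{eq:reduce}), the systematic positions of $\hat x$ give the input of stage $i$ up to $\varphi^{4-\Delta_i-\lambda_i}N\le\varphi^{-\lambda_{i+1}}N$ errors. At the end, the number of errors in the message is at most $\varphi^{-\lambda_{i_1}}N<1$. Since $2^{b_i}\le N$ for large $N$, the running time is polynomial. This proves (a).

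Part (b) follows by concatenation. Choose $R<R'<I(W)$ and $\epsilon>0$ with $(1-\epsilon)R'>R$, and let $\delta$ be as in (a). By \cite{Arikan}, there is a polar code of some fixed length $L$ and dimension $j\ge R'L$, with frozen bits zero, whose block error probability on $W$ is at most $\delta/2$. Decode it by maximum likelihood, breaking ties at random. By symmetry, the error probability is the same for every codeword.

Take the code of part (a) with length $j\lfloor N/L\rfloor$. Encode each group of $j$ bits with the polar code, and pad with zeros to length $N$. This adds $\log_2L$ layers, and the rate is at least $R$ for large $N$. The inner decoders fail independently. By Hoeffding's inequality, more than a $\delta$ fraction of them fail with probability at most $e^{-\delta^2\lfloor N/L\rfloor/2}$. In all other cases the decoder of part (a) recovers the message.

\begin{thebibliography}{99}
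\bibitem{Arikan} E.~\Arikan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{KSU} S.~B. Korada, E.~\Sasoglu, and R.~Urbanke, ``Polar codes: Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, pp.~6253--6264, 2010. Statements are numbered as in arXiv:0901.0536.

\bibitem{AT} E.~\Arikan\ and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1493--1495.

\bibitem{Sasoglu} E.~\Sasoglu, ``Polarization and polar codes,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~8, no.~4, pp.~259--381, 2012.

\bibitem{Tal} I.~Tal, ``A simple proof of fast polarization,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~12, pp.~7617--7619, 2017.

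\bibitem{SF} N.~Shulman and M.~Feder, ``Random coding techniques for nonrandom codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, pp.~2101--2104, 1999.

\bibitem{Spielman} D.~A. Spielman, ``Linear-time encodable and decodable error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1723--1731, 1996.

\bibitem{BF} W.~Brown and O.~Fawzi, ``Short random circuits define good quantum error correcting codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013. arXiv:1312.7646.

\bibitem{AGHS} E.~Anand, E.~Gorokhovsky, J.~Hritz, and J.~Sun, ``Good stabilizer codes from shallow Clifford circuits with random matchings,'' arXiv:2608.18536, 2026.

\bibitem{Zhang} R.~Y. Zhang, ``Linear-time encodable quantum codes near the CSS GV bound,'' arXiv:2610.01277, 2026.

\bibitem{EM} S.~Even and B.~Monien, ``On the number of rounds necessary to disseminate information,'' in \emph{Proc. ACM Symp. Parallel Algorithms and Architectures}, 1989, pp.~318--327.

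\bibitem{KCV} D.~W. Krumme, G.~Cybenko, and K.~N. Venkataraman, ``Gossiping in minimal time,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, pp.~111--139, 1992.

\bibitem{PS} H.~D. Pfister and P.~H. Siegel, ``The serial concatenation of rate-1 codes through uniform random interleavers,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~6, pp.~1425--1438, 2003.

\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\bibitem{LY} M.-K. Lee and K.~Yang, ``The exponent of a polarizing matrix constructed from the Kronecker product,'' \emph{Des. Codes Cryptogr.}, vol.~70, pp.~313--322, 2014.

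\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\end{thebibliography}

\end{document}
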